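# Dark-field certificates: using feedback for bias detection in generative phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model lowers the number of photons needed for phase retrieval, but it can erase every feature of the object that lies outside its range. We determine, up to constant factors, the photon dose needed to rule this out. For objects with $n$ pixels and bi-Lipschitz models with $k$ latent variables, detecting a bias $\delta$ takes a dose $k/\delta^2$ if the probes may depend on earlier data. One round of feedback with masked Fourier measurements attains this dose, and no interferometer does better. Without feedback, and for $k\ge 8\log_2 n$, the optimal dose has the additional term $\min\{\sqrt n/\delta^2,\ 1/(\delta^4\log(1/\delta))\}$, even with a reference beam. The main tool is a construction of masks that make part of the diffraction pattern of a given object exactly dark, while every defect sends a fixed fraction of its light there. It also yields a reconstruction method in which the prior affects the dose but not the accuracy.

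## I. Introduction

In diffraction imaging, an object is illuminated by known probes and only the intensity of the scattered wave is recorded. The light available is often limited by radiation damage or inspection time. A generative model $\mathcal G$ of the admissible objects can then help considerably, both in theory [3], [4] and in experiments [5]. However, a reconstruction in the range of $\mathcal G$ looks flawless whether or not the object is.

To be precise, an exposure of an object $f\in\mathbb C^n$ to a probe $a\in\mathbb C^n$ returns independent photon counts
$$
y_j\sim \operatorname{Poi}\big(|(F(a\odot f))_j|^2\big),\qquad j=1,\dots,n. \tag{1}
$$
Here $\odot$ is the entrywise product and $F$ is any unitary matrix with entries of modulus $n^{-1/2}$, for instance a discrete Fourier transform in any dimension. We ask how much light it takes to decide whether $f$ is close to the range of $\mathcal G$.

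Aslan, van Leeuwen, Mosk and Salanevich [1] raised the problem of detecting and quantifying this bias, with manufacturing defects in mind. It also appears among the open problems in [2]. For additive noise, they show that the error lies between $\alpha^{-1}(\text{residual}-\text{noise})$ and $\alpha(\text{residual}+\text{noise})$. This requires the bi-Lipschitz constant $\alpha$ of the measurement map on the whole space, and it certifies nothing below the norm of the entire noise vector.

One could instead reconstruct $f$ without a prior, for which $O(\log n)$ random masks are now known to suffice [6], [7], but the saving in dose is then lost. Testing is cheaper than reconstruction, although in Gaussian noise its cost still grows like $\sqrt n$ [8]. Fresh random checks of a finished reconstruction are proposed in [9], and adaptive designs for generative inverse problems are studied in [10]. In quantum tomography, random measurements detect an error $\delta$ with $O(\delta^{-4})$ copies in any dimension [11]. To our knowledge, the optimal dose for bias detection has not been determined.

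In this paper, we find it both with and without feedback (Theorem 1). We show that a bounded number of masks, designed from a reconstruction, measure its error to any fixed relative accuracy, down to a noise floor independent of $n$ (Theorems 2 and 3). This removes the trade-off between bias and noise described in [1]: one method is accurate for all objects, and it spends only the dose of the model whenever the model fits (Theorem 4).

Cancelling the expected field is an old idea. Kennedy's receiver does it with a matched reference beam [12], and coronagraphs create dark holes by wavefront shaping [13]. Optimal probes for two known hypotheses are derived in [14]. Here there is no reference beam, the defect is arbitrary, and the task is to prove that cancelling the object does not also cancel the defect. The closest analogue that we know is the certification of quantum states by single-qubit measurements, where adaptivity is also necessary [15].

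Section II states the main theorem and constructs the measurement schemes. Section III proves the matching lower bounds, and Section IV discusses limitations.

## II. Certification approach

We use the root mean square norm $\|f\|=n^{-1/2}\|f\|_2$ and the distance $d(f,g)=\min_{|\omega|=1}\|f-\omega g\|$. Objects are passive and not almost opaque:
$$
\mathcal X=\{f\in\mathbb C^n:\ \|f\|_\infty\le 1,\ \|f\|\ge 1/4\}.
$$
A *$(k,\beta)$-model* is a map $\mathcal G\colon Z\to\mathcal X$ on a subset $Z$ of a $k$-dimensional real Euclidean space, such that
$$
\beta^{-1}|z-z'|\le d(\mathcal G(z),\mathcal G(z'))\le\beta|z-z'|.
$$
We write $\operatorname{bias}(f)=\inf_z d(f,\mathcal G(z))$.

A *scheme* is a finite, possibly randomized sequence of exposures, which may be designed for the given model. It uses *feedback* if an exposure depends on earlier counts. Its *dose* is at most $N$ if its probes always satisfy
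$$
\sum_i|a_i(t)|^2\le N/n\qquad\text{for every pixel }t. \tag{2}
$$
Thus no pixel receives more than its share of $N$ photons. In the lower bounds, we also allow *interferometric* exposures
$$
y_j\sim\operatorname{Poi}\big(|(U(a\odot f)+r)_j|^2\big). \tag{3}
$$
Here the scheme chooses a matrix $U$ with $U^*U=I$ and any number of rows, and a reference wave $r$ that is not counted in the dose.

A scheme *detects bias $\delta$* if it accepts each $f\in\mathcal X$ with zero bias, and rejects each $f\in\mathcal X$ with $\operatorname{bias}(f)\ge\delta$, with probability at least $0.9$. Let $N_{\rm fb}$ and $N_{\rm nf}$ be the doses that this requires with and without feedback, in the worst case over $(k,\beta)$-models. Put
$$
N_*=\min\Big\{\frac{\sqrt n}{\delta^2},\ \frac1{\delta^4\log(1/\delta)}\Big\}.
$$

**Theorem 1.** *Let $\beta>1$, $1\le k\le n/2$ and $0<\delta\le\delta_0(\beta)$. Up to factors depending only on $\beta$,*
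$$
N_{\rm fb}\asymp \frac{k}{\delta^2},\qquad\text{and}\qquad N_{\rm nf}\asymp\frac k{\delta^2}+N_*\quad\text{if }k\ge 8\log_2n .
$$
*The lower bounds hold for all exposures (3). The upper bounds are attained by exposures (1), with a single round of feedback in the first case. These schemes also accept, with probability $0.9$, whenever $\operatorname{bias}(f)\le c\delta$.*

Throughout, $c$ and $C$ are positive constants that may change from line to line. In this section they are absolute unless they carry a subscript.

### A. Reconstructing on the model

We first need a candidate reconstruction. We obtain it by Birgé's method of pairwise tests [16].

**Lemma 1.** *Let $\mathcal N\subset\mathcal X$ be finite, $\sigma>0$ and $D\ge1$. Suppose that every $d$-ball of radius $R\ge\sigma$ centered in $\mathcal N$ contains at most $\exp(DR^2/\sigma^2)$ points of $\mathcal N$. There is a scheme without feedback, with $O(D+\log|\mathcal N|)$ exposures (1) and dose $CD/\sigma^2$, that returns $\tilde f\in\mathcal N$ with the following property. If $f\in\mathcal X$ and $d(f,\mathcal N)\le2\sigma$, then $d(\tilde f,f)\le C\sigma$ with probability at least $0.99$.*

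*Proof.* We use $\ell$ independent probes $\sqrt{\nu/n}\,\zeta$. The entries of $\zeta$ are independent, equal to zero with probability $1/2$, and otherwise uniform on the circle of radius $\sqrt2$. Their moments up to order four are those of a standard complex Gaussian. The dose is at most $2\ell\nu$.

The first step is to compare the laws $P_f$ and $P_g$ of one probe together with its counts, for $f,g\in\mathcal X$. Choose the phases so that $g^*f\ge0$, and put $d=\|f-g\|$, $u=F(\zeta\odot f)$ and $v=F(\zeta\odot g)$. The squared Hellinger distance is
$$
h^2(P_f,P_g):=1-\int\sqrt{dP_f\,dP_g}=1-\mathbb E\exp(-\nu Q/2),\qquad Q=\frac1n\sum_j(|u_j|-|v_j|)^2 .
$$
The Gaussian fourth moment formula gives
$$
\mathbb E(|u_j|^2-|v_j|^2)^2=\tfrac12d^2\|f+g\|^2+\tfrac32(\|f\|^2-\|g\|^2)^2\ge d^2/16 .
$$
By the inequalities of Hölder and Khintchine, the left side is at most
$$
\big\||u_j|-|v_j|\big\|_{L^2}\,\|u_j-v_j\|_{L^4}\,\big\||u_j|+|v_j|\big\|_{L^8}^2\le Cd\,\big\||u_j|-|v_j|\big\|_{L^2}.
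$$
Hence $\mathbb EQ\ge cd^2$. Also $\mathbb EQ\le d^2$ and $\mathbb EQ^2\le2d^4$, since $||u_j|-|v_j||\le|u_j-v_j|$. The Paley–Zygmund inequality now yields
$$
c_1\min\{1,\nu d^2\}\le h^2(P_f,P_g)\le\nu d^2/2 . \tag{4}
$$

The second step is a tournament. Two convex sets of laws at Hellinger distance $h_0$ can be tested from $\ell$ independent observations with both errors uniformly at most $\exp(-\ell h_0^2)$ [17, Ch. 16]. For each pair $g,g'\in\mathcal N$, we apply this to the Hellinger balls of radius $h(P_g,P_{g'})/3$ around $P_g$ and $P_{g'}$, and declare a winner. The score of $g$ is the largest distance from $g$ to a point that beats it, or zero if there is none. Let $\tilde f$ have minimal score.

Set $K^2=18/c_1$, $\ell=\lceil A(K^2D+\log|\mathcal N|)\rceil$ and $\nu=AD/(\ell\sigma^2)$, where $A$ is a large constant. Let $g_0\in\mathcal N$ satisfy $d(f,g_0)\le2\sigma$. If $d(g,g_0)>K\sigma$, then (4) gives $h(P_f,P_{g_0})\le h(P_g,P_{g_0})/3$. Summing over the shells $2^iK\sigma<d(g,g_0)\le2^{i+1}K\sigma$, the probability that some such $g$ beats $g_0$ is at most
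$$
|\mathcal N|\exp(-c_1\ell/9)+\sum_{i\ge0}\exp\big(4^iK^2D(4-c_1A/9)\big)\le0.01 .
$$
Outside this event, both $g_0$ and $\tilde f$ have score at most $K\sigma$. If they differ, one of them beats the other, so $d(\tilde f,g_0)\le K\sigma$. ∎

Let $\mathcal N$ be a maximal $\sigma$-separated subset of the range of a $(k,\beta)$-model. Comparing volumes in the latent space shows that a ball of radius $R$ contains at most $(1+2\beta^2R/\sigma)^k$ of its points. Lemma 1 thus applies with $D=k\log(3\beta^2)$, and $d(f,\mathcal N)\le 2\sigma$ whenever $\operatorname{bias}(f)\le\sigma$. For a maximal $\sigma$-separated subset of $\mathcal X$, aligning phases with the center of the ball gives $D=2n\log3$ in the same way.

### B. Designing dark-field masks

Let $V\subset\mathbb C^n$ be a subspace of dimension $m\ge1$ with $\|v\|_\infty^2\le\mu\|v\|^2$ for all $v\in V$. The main case is $V=\mathbb Cg$ with $g\in\mathcal X$, where $m=1$ and $\mu=16$.

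For $x\in\mathbb C^n$, define $x^{(j)}=(\overline{F_{jt}x_t})_{t}$, so that $(F(a\odot x))_j=(x^{(j)})^*a$. The map $x\mapsto x^{(j)}$ is an antilinear isometry from $\|\cdot\|$ to $\|\cdot\|_2$, and
$$
\sum_j x^{(j)}(x^{(j)})^*=\operatorname{diag}(|x|^2). \tag{5}
$$
A probe makes a set $S$ of detector pixels dark for all of $V$ exactly when it is orthogonal to $\operatorname{span}\{v^{(j)}:v\in V,\ j\in S\}$. We first choose $S$ so that this span captures little of any defect.

**Lemma 2.** *For every integer $s\ge1$, there is a random set $S$ with $|S|\le s$ such that the orthogonal projection $P$ onto this span satisfies*
$$
\mathbb E\sum_{j\in S}\|(I-P)\eta^{(j)}\|_2^2\ge s\Big(1-\frac{4m\mu(s-1)}n\Big)\|\eta\|^2\qquad\text{for all }\eta\perp V.
$$

*Proof.* Let $v_1,\dots,v_m$ be a $\|\cdot\|$-orthonormal basis of $V$, and let $X_j$ have the columns $v_1^{(j)},\dots,v_m^{(j)}$. Then $X_j^*X_j=I$ and $X_j^*\eta^{(j)}=0$. Since $\sum_l|v_l(t)|^2\le\mu$ for every $t$, (5) gives $\sum_jX_jX_j^*\preceq\mu I$.

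Draw $j_1,\dots,j_s$ independently and uniformly. Let $P_i$ be the projection belonging to the indices accepted in the first $i$ steps, with $P_0=0$. We accept $j_i$ if $\|P_{i-1}X_{j_i}\|_{\rm op}^2\le1/2$. No index is accepted twice. Let $S$ be the set of accepted indices, so that $P=P_s$.

Fix $i$, and write $X=X_{j_i}$, $Q=I-P_{i-1}$ and $q=2\mu/n$. On acceptance,
$$
P_i-P_{i-1}=QX(X^*QX)^{-1}X^*Q\preceq2QXX^*Q, \tag{6}
$$
and on rejection the increment is zero. Therefore
$$
\mathbb E[P_i-P_{i-1}\mid j_1,\dots,j_{i-1}]\preceq qI. \tag{7}
$$
The probability of rejection is at most $2\,\mathbb E\operatorname{tr}(P_{i-1}XX^*)\le qm(i-1)$.

Now let $\|\eta\|=1$ and $w=\eta^{(j_i)}$. Since $w$ is independent of $P_{i-1}$, (7) gives $\mathbb E\|P_{i-1}w\|_2^2\le q(i-1)$. Since $X^*Qw=-X^*P_{i-1}w$, the acceptance rule and (6) give $\|P_iw\|_2^2\le2\|P_{i-1}w\|_2^2$. By (7) again, the later steps add at most $q(s-i)$ in expectation. Step $i$ therefore contributes at least
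$$
1-qm(i-1)-2q(i-1)-q(s-i)
$$
to the expected sum. Adding over $i$ gives $s\big(1-(m+3)\mu(s-1)/n\big)$, and $m+3\le4m$. ∎

A Gaussian probe with covariance $I-P$ would now have the right average behavior, but its largest entries grow with $n$. The next lemma replaces it by a bounded one. Its proof runs the walk of Lovett and Meka [18] along a dyadic chain of subspaces.

**Lemma 3.** *Let $H\subset\mathbb C^n$ be any subspace, with orthogonal projection $P_H$, and let $K>0$. There is a random vector $x\in H$ with $\|x\|_\infty\le K$ such that $R=P_H-\mathbb Exx^*$ is positive semidefinite and $R_{tt}\le4/K^2$ for every $t$.*

*Proof.* The positive semidefinite matrices of the form $P_H-\mathbb Exx^*$, with $x\in H$ and $\|x\|_\infty\le K$, form a compact convex set. By the minimax theorem, it suffices to find, for each probability vector $\pi$, one such matrix with $\sum_t\pi_tR_{tt}\le4/K^2$.

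Order the coordinates so that $\pi_1\ge\dots\ge\pi_n$. Put
$$
L_i=\{x\in H:x_t=0\text{ for }t<2^i\},\qquad H_i=L_i\ominus L_{i+1}.
$$
Then $H$ is the orthogonal sum of the $H_i$ with $0\le i\le\log_2n$, and $\dim(H_0\oplus\dots\oplus H_i)<2^{i+1}$.

Let $B$ be a complex Brownian motion with $\mathbb EB(u)B(u)^*=uI$. Start at $x(0)=0$, and freeze a coordinate when its modulus reaches $K$. For $u\in[i,i+1)$, let $dx=Q(u)\,dB$, where $Q(u)$ projects onto the vectors of $H_i$ that vanish on the frozen coordinates. This projection changes finitely many times. The final point $x$ lies in $H$ and has $\|x\|_\infty\le K$. By the Itô isometry,
$$
R=\sum_iR_i,\qquad R_i=\int_i^{i+1}\mathbb E\big(P_{H_i}-Q(u)\big)\,du\succeq0 .
$$

For $u\le i+1$, we have $\mathbb E\|x(u)\|_2^2\le2^{i+1}$. The expected number of frozen coordinates is then at most $2^{i+1}/K^2$. Each of them lowers the rank of $Q(u)$ by at most one, so $\operatorname{tr}R_i\le2^{i+1}/K^2$. Moreover, $(R_i)_{tt}=0$ for $t<2^i$. It follows that
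$$
\sum_t\pi_tR_{tt}\le K^{-2}\sum_i2^{i+1}\pi_{2^i}\le4K^{-2}\sum_i\ \sum_{2^{i-1}<t\le2^i}\pi_t\le4K^{-2}. \qquad∎
$$

**Theorem 2.** *Let $V$ be as above and $0<\tau<1$. There are a number $\gamma\ge\tau^3/(512m^2\mu^2)$ and a random pair $(a,S)$ with $\|a\|_\infty\le1$ such that the following holds. For every $f\in\mathbb C^n$, the quantities*
$$
\Lambda=\frac1n\sum_{j\in S}|(F(a\odot f))_j|^2,\qquad\Delta=\min_{v\in V}\|f-v\|
$$
*satisfy $\Lambda\le\Delta^2$ and $(1-\tau)\gamma\Delta^2\le\mathbb E\Lambda\le\gamma\Delta^2$.*

*Proof.* Set $s=\lceil\tau n/(8m\mu)\rceil$, $K^2=8n/(\tau s)$ and $\gamma=s/(nK^2)=\tau s^2/(8n^2)$. Draw $S$ from Lemma 2. Given $S$, draw $x$ from Lemma 3 with $H=\ker P$, and put $a=x/K$.

Then $F(a\odot v)$ vanishes on $S$ for all $v\in V$. We may therefore replace $f$ by its component $\eta$ orthogonal to $V$, and unitarity gives $\Lambda\le\Delta^2$. Furthermore,
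$$
nK^2\,\mathbb E[\Lambda\mid S]=\sum_{j\in S}\|(I-P)\eta^{(j)}\|_2^2-\sum_{j\in S}(\eta^{(j)})^*R\,\eta^{(j)} .
$$
The first sum is at most $s\Delta^2$, and its mean is at least $(1-\tau/2)s\Delta^2$. The second is nonnegative. Extending it to all $j$ and using (5) bounds it by $\sum_tR_{tt}|\eta_t|^2\le4n\Delta^2/K^2=\tau s\Delta^2/2$. ∎

### C. Quantifying bias

Let $g\in\mathcal X$ be a candidate reconstruction and $V=\mathbb Cg$. With $p=(\|f\|^2-\Delta^2)^{1/2}$, we have
$$
d(f,g)^2=\Delta^2+(p-\|g\|)^2. \tag{8}
$$
The dark pixels measure $\Delta$, and the total transmission measures $\|f\|$.

**Theorem 3.** *Let $0<\varepsilon<1$, $N>0$ and $g\in\mathcal X$. There is a scheme of dose $N$, with at most $C_\varepsilon$ exposures (1) whose probes are drawn using only $g$, that returns $\hat d$ with*
$$
\mathbb E\,|\hat d-d(f,g)|\le\varepsilon\,d(f,g)+C_\varepsilon N^{-1/2}\qquad\text{for all }f\in\mathcal X .
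$$

*Proof.* The flat probe $\sqrt{N/(2n)}\,\mathbf 1$ gives a total count $Y\sim\operatorname{Poi}(N\|f\|^2/2)$. Put $\hat M=\min\{1,\sqrt{2Y/N}\}$. From $|\sqrt x-b|\le|x-b^2|/b$, we get
$$
\mathbb E\big|\hat M-\|f\|\big|\le\sqrt{2/N}. \tag{9}
$$

Next, draw $\ell=\lceil1/(\gamma\tau^2)\rceil$ independent pairs $(a_i,S_i)$ from Theorem 2, and use the probes $\sqrt{N/(2n\ell)}\,a_i$. Let $T$ be the total count on the sets $S_i$. Given the pairs, $T$ is Poisson with mean $\frac N{2\ell}\sum_i\Lambda_i$. Since $\mathbb E\Lambda^2\le\gamma\Delta^4$, the variable $W=2T/(\gamma N)$ satisfies
$$
(1-\tau)\Delta^2\le\mathbb EW\le\Delta^2,\qquad\operatorname{Var}W\le\frac{2\Delta^2}{\gamma N}+\frac{\Delta^4}{\gamma\ell}. \tag{10}
$$
Thus $\hat\Delta=\min\{1,\sqrt W\}$ obeys $\mathbb E|\hat\Delta-\Delta|\le2\tau\Delta+\sqrt{2/(\gamma N)}$. This includes the case $\Delta=0$, where $W=0$.

Define $\hat p=(\hat M^2-\hat\Delta^2)_+^{1/2}$, and obtain $\hat d$ by inserting $\hat\Delta$ and $\hat p$ into (8). Then $|\hat d-d(f,g)|\le|\hat\Delta-\Delta|+|\hat p-p|$, and
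$$
w:=|\hat p^2-p^2|\le2\big|\hat M-\|f\|\big|+2|\hat\Delta-\Delta| .
$$
If $\Delta\le1/8$, then $p\ge1/5$ and $|\hat p-p|\le5w$. Otherwise, $|\hat p-p|\le\sqrt w\le8\sqrt\tau\,\Delta+w/\sqrt\tau$. In both cases the expected error is at most $30\sqrt\tau\,\Delta+C_\tau N^{-1/2}$. Since $\Delta\le d(f,g)$, it remains to take $\tau=(\varepsilon/30)^2$. ∎

In particular, take $\varepsilon=10^{-3}$ and $N=C/\delta^2$, and accept $g$ if $\hat d\le3\delta/4$. We call this the *dark-field test*. If $d(f,g)\le\delta/2$ or $d(f,g)\ge\delta$, a wrong answer requires an error of at least $\max\{d(f,g),\delta\}/4$. By Markov's inequality, this has probability at most $0.01$.

To obtain the upper bound on $N_{\rm fb}$, apply Lemma 1 to the model with $\sigma=c\delta$, and then run the dark-field test on $\tilde f$. If $\operatorname{bias}(f)\le c\delta$, then $d(\tilde f,f)\le\delta/2$ with probability $0.99$. If $\operatorname{bias}(f)\ge\delta$, then always $d(\tilde f,f)\ge\delta$. The total dose is $Ck\log(3\beta^2)/\delta^2$.

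**Remark 1.** The test does not depend on how $g$ was found, so it also detects a poor local minimum of an iterative solver. For an affine model, such as the one used in [1], we can instead take $V$ to be the span of the whole range. By (10), a distance $\delta$ from $V$ is then detected at dose $C(m\mu)^2/\delta^2$, with no reconstruction, no feedback and no false alarms.

### D. Detecting bias without feedback

Without feedback, the candidate becomes known only after all probes have been chosen. We can still use the dark spots that a random speckle pattern has by chance. They account for the logarithm in $N_*$.

**Lemma 4.** *Let $\delta$ be sufficiently small. There is a scheme without feedback, with exposures (1) and dose $CN_*$, such that for every $g\in\mathcal X$ a test on its data separates $d(f,g)\le\delta/30$ from $d(f,g)\ge\delta$, for $f\in\mathcal X$, with error probability at most $0.05$. The probes do not depend on $g$.*

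*Proof.* Both $\Delta$ and $|\|f\|-\|g\||$ are at most $d(f,g)$, and (8) gives $d(f,g)\le2\Delta+|\|f\|-\|g\||$. By (9), a dose $C/\delta^2\le CN_*$ suffices to compare the norms. It remains to separate $\Delta\le\delta/30$ from $\Delta\ge\delta/3$.

Use $\ell\ge N$ probes $\sqrt{N/(2n\ell)}\,\zeta_i$ with independent standard complex Gaussian vectors $\zeta_i$. For large $\ell$, (2) holds with probability $0.999$, and otherwise we give up before exposing. Each $\xi_{ij}=\sqrt n\,\zeta_i^{(j)}$ is standard complex Gaussian. Given the probes, the count $y_{ij}$ has mean $\frac N{2n\ell}J(\xi_{ij})$, where $J(\xi)=|\xi^*f|^2/n$.

For a function $\psi$, put $Y_\psi=\frac2N\sum_{i,j}y_{ij}\psi(\xi_{ij})$. Conditioning on the probes and applying Jensen's inequality within each exposure gives
$$
\mathbb EY_\psi=\mathbb E[J\psi],\qquad\operatorname{Var}Y_\psi\le\frac2N\,\mathbb E[(J+J^2)|\psi|^2]. \tag{11}
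$$
Let $g_0=g/\|g\|_2$. After a change of phase, $f/\sqrt n=pg_0+\eta$ with $\eta\perp g_0$ and $\|\eta\|_2=\Delta$. We give one statistic for each term in $N_*$.

For the first statistic, let $X=|\xi^*g_0|^2$, a standard exponential variable. Then $\mathbb E[J\mid X]=p^2X+\Delta^2$ and $\mathbb E[J^2\mid X]\le C(X^2+\Delta^4)$. Choose
$$
\psi=\frac1{X+\delta^2}-\mathbb E\frac X{X+\delta^2}.
$$
We have $\mathbb E[X\psi]=0$ and $L:=\mathbb E\psi=2\log(1/\delta)+O(1)$. Using $\psi^2\le(X+\delta^2)^{-2}+1$, we find
$$
\mathbb E[J\psi]=L\Delta^2,\qquad\mathbb E[(J+J^2)\psi^2]\le C(L+\Delta^2/\delta^2).
$$
For $N=A/(\delta^4L)$, the variable $Y_\psi/L$ thus has mean $\Delta^2$ and variance at most $\frac CA(\delta^4+\delta^2\Delta^2)$. For a large constant $A$, Chebyshev's inequality gives a test with error at most $0.01$.

For the second statistic, first run the preceding test with a small absolute constant in place of $\delta$. At constant dose, this rejects objects with $\Delta\ge1/8$, so we may assume that $p\ge1/5$. Now use the vector-valued function
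$$
\psi(\xi)=(I-g_0g_0^*)\,\xi\xi^*g_0 .
$$
Since $\mathbb E[J\xi\xi^*]=\|f\|^2I+ff^*/n$, (11) shows that $Y_\psi$ has mean $p\eta$ and covariance at most $(C/N)I$. For an independent copy $Y'_\psi$, the variable $\operatorname{Re}(Y_\psi^*Y'_\psi)$ has mean $p^2\Delta^2$ and variance at most $C(\Delta^2/N+n/N^2)$. The mean is at most $\delta^2/900$ in one case and at least $\Delta^2/25\ge\delta^2/225$ in the other. Hence $N=A\sqrt n/\delta^2$ suffices. ∎

Running Lemmas 1 and 4 independently, and then testing $g=\tilde f$, proves the upper bound on $N_{\rm nf}$.

### E. Towards reconstruction without bias

The unified method of [1] uses a regularization parameter to decide how far the model should be trusted. With the dark-field test, this can be decided by measurement, and for an arbitrary prior.

**Theorem 4.** *Let $0<\delta<1$. In each of the following settings, there is a scheme with feedback and exposures (1) such that, for every $f\in\mathcal X$, with probability at least $0.9$, it returns $\tilde f$ with $d(\tilde f,f)\le\delta$ and stops within the stated dose.*

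*(a) For a $(k,\beta)$-model with $k\le n$, the dose is $C_\beta k/\delta^2$ if $\operatorname{bias}(f)\le c\delta$, and $C_\beta n/\delta^2$ otherwise.*

*(b) For any probability measure $\pi$ on $\mathcal X$, the dose is*
$$
\frac C{\delta^2}\min\Big\{n,\ 1+\log\frac1{\pi\{g:d(g,f)\le c\delta\}}\Big\}.
$$

*Proof.* Put $\sigma=c\delta$ and choose a finite list $\mathcal N_1,\mathcal N_2,\dots$ that ends with a maximal $\sigma$-separated subset of $\mathcal X$. At stage $i$, apply Lemma 1 to $\mathcal N_i$. Check the result by a majority vote of $O(i)$ dark-field tests, which errs with probability at most $2^{-i}/100$. Stop at the first acceptance.

With probability $0.99$ no vote errs, and then any accepted candidate is within $\delta$ of $f$. At the first stage with $d(f,\mathcal N_i)\le2\sigma$, the candidate is within $\delta/2$ with probability $0.99$. On these two events, the scheme stops no later than that stage.

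For (a), precede the last set by a maximal $\sigma$-separated subset of the range. For (b), let $\mathcal N_i$ consist of $\lfloor\exp(2^i)\rfloor$ independent samples from $\pi$ as long as $2^i\le n$, and use $D=2^i$. Let $w$ be the mass in the statement. If $2^i\ge\log(6/w)$, then $\mathcal N_i$ has a point within $\sigma$ of $f$ with probability at least $1-\exp(-5)$. Stage $i$ costs $C2^i/\delta^2$ and the last stage costs $Cn/\delta^2$. Summing these doses proves the claim. ∎

**Remark 2.** A data-dependent stopping rule alone cannot give (a). Suppose that the exposures are drawn in advance and that the procedure achieves accuracy $\delta/3$ for all objects, with dose $N$ on the range, in the sense of Theorem 4. Accepting when it stops within dose $N$ with $\operatorname{bias}(\tilde f)\le\delta/3$ then detects bias $\delta$ without feedback. For the model of Section III-B, this forces $N\ge c_\beta N_*$.

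## III. Optimality results

In this section, constants may depend on $\beta$, and all exposures (3) are allowed. Detecting bias $\delta$ requires total variation distance at least $0.8$ between the data for any mixture of objects in the range and the data for any mixture of objects with bias at least $\delta$. We construct mixtures for which this takes a large dose.

Let $T_0$ be a union of $k$ disjoint blocks of $\lfloor n/(2k)\rfloor$ pixels, and let $T_1$ be its complement. Then $|T_0|\ge n/4$ and $|T_1|\ge n/2$. Let $Z$ be the cube of real vectors that are constant on each block, vanish on $T_1$, and have $\|z\|_\infty\le1/4$, with the norm $\|\cdot\|$. Put $\kappa=\min\{1,\sqrt{\beta^2-1}\}$. Both of our models have the form
$$
\mathcal G(z)=\tfrac12\mathbf 1+z+\Phi(z), \tag{12}
$$
where $\Phi$ is $\kappa$-Lipschitz, $\Phi(z)$ is supported on $T_1$, and $\|\Phi(z)\|_\infty\le1/4$. Such a map takes values in $\mathcal X$ and is $\sqrt{1+\kappa^2}$-Lipschitz. Comparing moduli on $T_0$ gives $d(\mathcal G(z),\mathcal G(z'))\ge\|z-z'\|$, so it is a $(k,\beta)$-model.

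We also use the Gilbert–Varshamov argument. Identify $\mathbb F_2^k$ with $\{\pm1\}^k$, and let $\mathcal D$ be a maximal linear code with minimum distance greater than $k/10$. The Hamming balls of radius $k/10$ around its words cover the cube, and each has at most $2^{0.47k}$ points. Thus $|\mathcal D|\ge2^{0.53k}$.

For $\omega\in\{\pm1\}^k$, let $z_\omega$ equal $\omega_i$ on block $i$ and zero on $T_1$. If $\omega$ and $\omega'$ differ in more than $k/10$ places, then
$$
\|z_\omega-z_{\omega'}\|\ge1/4. \tag{13}
$$

### A. Schemes with feedback

The next lemma adapts the polynomial method of quantum query complexity [19] to Poisson likelihoods. Its proof is classical.

**Lemma 5.** *Fix $f_*\in\mathbb C^n$ and a nonzero $b\in[0,\rho]^n$. Let $w$ and $w'$ be random real vectors with $|w_t|=|w'_t|=b_t$ for all $t$, whose moments agree up to degree $2q$. For any scheme of dose $N$, the total variation distance between the data for $f_*+w$ and for $f_*+w'$ is at most $2\rho\sqrt{N/(q+1)}$.*

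*Proof.* After conditioning on its randomness, the scheme is deterministic. The full record $y$ of counts then determines every $(a_i,U_i,r_i)$. By appending one exposure, we may assume that $\sum_i\|a_i\odot b\|_2^2=\theta:=\rho^2N$ for every $y$.

Put $B_i=U_i\operatorname{diag}(a_i)$ and $u_i=B_if_*+r_i$, and define the entire function
$$
\Psi_y(x)=\prod_i\Big[\exp\big(-\tfrac12\|u_i\|_2^2-u_i^*B_ix\big)\prod_j\frac{(u_i+B_ix)_j^{\,y_{ij}}}{\sqrt{y_{ij}!}}\Big].
$$
Fix a value of $w$. The model (3) makes sense for the vector $f_*+\zeta w$ with any $\zeta\in\mathbb C$, and it gives $y$ the probability $\exp(-|\zeta|^2\theta)|\Psi_y(\zeta w)|^2$. Hence
$$
\sum_y|\Psi_y(\zeta w)|^2=\exp(|\zeta|^2\theta). \tag{14}
$$
Let $\Psi^{(l)}(w)$ be the sequence, indexed by $y$, of the homogeneous parts of degree $l$. Averaging (14) over $\arg\zeta$ gives $\|\Psi^{(l)}(w)\|_{\ell^2}^2=\theta^l/l!$. The series $\sum_l\zeta^l\Psi^{(l)}(w)$ therefore converges absolutely in $\ell^2$. Comparing the coefficients of $\zeta^l\bar\zeta^{l'}$ in (14) shows that its terms are orthogonal.

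Let $\psi=\exp(-\theta/2)\Psi(w)$, and let $\psi'$ be its truncation to degrees at most $q$. Then $\|\psi'\|_{\ell^2}\le\|\psi\|_{\ell^2}=1$ and
$$
\|\psi-\psi'\|_{\ell^2}^2=\mathbb P\{\operatorname{Poi}(\theta)>q\}\le\theta/(q+1).
$$
So the law $|\psi_y|^2$ of the data is within $2\sqrt{\theta/(q+1)}$ of $|\psi'_y|^2$ in $\ell^1$. Each $|\psi'_y|^2$ is a polynomial of degree at most $2q$ in $w$, and so has the same mean for $w$ and $w'$. The triangle inequality completes the proof. ∎

*Proof of the lower bound on $N_{\rm fb}$.* The dual code $\mathcal C_+=\mathcal D^\perp$ has at most $2^{0.47k}$ words. The balls of radius $k/10$ around them do not cover the cube, so some coset $\mathcal C_-$ lies at distance greater than $k/10$ from $\mathcal C_+$. On either coset, every nonempty product of at most $k/10$ distinct coordinates has mean zero, because $\mathcal D$ has no nonzero word of such low weight.

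Let $\rho=12\delta/\kappa\le1/4$, and set $\varphi(\rho z_\omega)=\pm\kappa\rho/8$ for $\omega\in\mathcal C_\pm$. By (13), $\varphi$ is $\kappa$-Lipschitz. Extend it to a real $\kappa$-Lipschitz function on $Z$ with the same supremum norm, and take $\Phi=\varphi\,\mathbf 1_{T_1}$ in (12).

Draw a uniform sign $\chi$ and then a uniform $\omega\in\mathcal C_\chi$, and put
$$
f_\pm=\tfrac12\mathbf 1+\rho z_\omega\pm\chi\frac{\kappa\rho}8\mathbf 1_{T_1}\in\mathcal X .
$$
Then $f_+$ lies in the range. To see that $\operatorname{bias}(f_-)\ge\delta$, note that $f_-$ and $\mathcal G(z)$ are positive, so their distance is $\|f_--\mathcal G(z)\|$. If $\|z-\rho z_\omega\|\ge\rho/8$, this is at least $\rho/8\ge\delta$. Otherwise $\chi\varphi(z)\ge0$, and the pixels in $T_1$ contribute at least $\kappa\rho/(8\sqrt2)\ge\delta$.

The vectors $f_\pm-\frac12\mathbf 1$ have the same moments up to degree $k/10$. Lemma 5 with $q=\lfloor k/20\rfloor$ gives $0.8\le2\rho\sqrt{20N/k}$, that is, $N\ge c\,k/\delta^2$. ∎

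### B. Schemes without feedback

Since $N_{\rm nf}\ge N_{\rm fb}$, it remains to prove $N_{\rm nf}\ge cN_*$. We construct a model for which no fixed detector is dark on more than a small fraction of the objects.

**Lemma 6.** *Let $k\ge8\log_2n$. There is a model (12) whose range contains points $f_1,\dots,f_{n^2}$ such that*
$$
n^{-2}\,\#\big\{i:\ |b^*f_i+r|^2\le x\,\|b|_{T_1}\|_2^2\big\}\le C(x+n^{-1/2}) \tag{15}
$$
*for all $x>0$, $r\in\mathbb C$ and $b\in\mathbb C^n$ with $b|_{T_1}\ne0$.*

*Proof.* Draw $n^2$ independent uniform words $\omega^i\in\mathcal D$ and put $z_i=z_{\omega^i}/4$. Independently, draw vectors $w_i$ supported on $T_1$ whose entries are independent and uniform in the unit disc. Put $f_i=\frac12\mathbf 1+z_i+\frac\kappa{32}w_i$.

The variable $b^*w_i/\|b|_{T_1}\|_2$ is log-concave and rotation invariant in the plane, with second moment $1/2$. Isotropic log-concave densities in the plane are bounded by an absolute constant [20, Thm. 5.14]. So $b^*f_i$ lies in any given square of side $2\sqrt x\,\|b|_{T_1}\|_2$ with probability at most $Cx$.

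These events are intersections of four half-spaces in $\mathbb R^{2n}$, a class of VC dimension $O(n)$. For $M$ independent samples and VC dimension $v$, the expected largest deviation of frequencies from probabilities is $O(\sqrt{v/M})$ [21, Thm. 8.3.23]. Hence (15) holds with probability at least $2/3$. As $|\mathcal D|\ge n^4$, the words are distinct with probability at least $1/2$. Fix an outcome with both properties.

By (13), the $z_i$ are $1/16$-separated. The terms of
$$
\Phi(z)=\kappa\sum_i\big(\tfrac1{32}-\|z-z_i\|\big)_+\,w_i
$$
are therefore nonzero on disjoint balls. It follows that $\Phi$ is admissible in (12) and that $\mathcal G(z_i)=f_i$. ∎

*Proof of the lower bound on $N_{\rm nf}$.* Let $\rho=40\delta\le1/5$. We compare $f_i$ with $f_i+\rho\xi$, where $i$ is uniform and $\xi$ has independent random signs on $T_1$ and zeros on $T_0$. Both objects lie in $\mathcal X$.

The first step is to check that $\operatorname{bias}(f_i+\rho\xi)\ge\delta$. Suppose that $\|f_i+\rho\xi-\omega\mathcal G(z)\|<\delta$ with $|\omega|=1$. Comparing moduli on $T_0$ gives $\|z-z_i\|<\delta$, and hence $\|(1-\omega)f_i+\rho\xi\|<3\delta$. Restricting to $T_0$ gives $|1-\omega|<24\delta$. Then $\rho/\sqrt2\le\rho\|\xi\|<27\delta$, a contradiction.

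The second step is to bound the effect of the mean intensity added by the defect. Put
$$
\varepsilon=N\big(\rho^4\log(1/\rho)+\rho^2n^{-1/2}\big)\asymp N/N_* ,
$$
and assume that $\varepsilon$ is small. Condition on the randomness of the scheme, and list the detectors of all exposures by one index $j$. Their intensities are $|b_j^*f+r_j|^2$, and (2) gives $\sum_jb_jb_j^*\preceq(N/n)I$.

We reveal $i$ to the test, which can only help it. Let $c_j=b_j|_{T_1}$, and discard the detectors with $c_j=0$, which now carry no information. Put
$$
u_j=b_j^*f_i+r_j,\qquad\bar\lambda_j=|u_j|^2+\rho^2\|c_j\|_2^2,\qquad\Theta=\sum_j\frac{\rho^4\|c_j\|_2^4}{\bar\lambda_j}.
$$
For $X=|u_j|^2/\|c_j\|_2^2$, (15) gives
$$
\mathbb E_i\frac1{X+\rho^2}=\int_0^\infty\frac{\mathbb P_i\{X\le x\}}{(x+\rho^2)^2}\,dx\le C\big(\log(1/\rho)+\rho^{-2}n^{-1/2}\big).
$$
Since $\sum_j\|c_j\|_2^2\le N$, we obtain $\mathbb E_i\Theta\le C\varepsilon$.

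Now fix $i$, and let $\bar P$ be the product Poisson law with means $\bar\lambda_j$. By the Hellinger bound, the data for $f_i$ are within total variation distance
$$
\Big(\sum_j\big(\bar\lambda_j^{1/2}-|u_j|\big)^2\Big)^{1/2}\le\sqrt\Theta
$$
of $\bar P$.

The third step is to compare $\bar P$ with the mixture over $\xi$, by a truncated version of the second moment method [8]. We may assume that $0<\Theta\le1$. Write
$$
\frac{|u_j+\rho c_j^*\xi|^2-\bar\lambda_j}{\bar\lambda_j^{1/2}}=(A\xi)_j+v_j(\xi),
$$
where
$$
(A\xi)_j=\frac{2\rho\operatorname{Re}(\bar u_jc_j^*\xi)}{\bar\lambda_j^{1/2}},\qquad v_j(\xi)=\frac{\rho^2(|c_j^*\xi|^2-\|c_j\|_2^2)}{\bar\lambda_j^{1/2}}.
$$
Then $\|A\|_{\rm op}^2\le4\rho^2N/n\le4\varepsilon/\sqrt n$, so $B=A^{\mathsf T}A$ has Hilbert–Schmidt norm at most $4\varepsilon$. Also $\mathbb E\|v\|_2^2\le2\Theta$, so the event $E=\{\|v\|_2^2\le\sqrt\Theta\}$ has probability at least $1-2\sqrt\Theta$.

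Let $P_\xi$ be the law of the data for $f_i+\rho\xi$, and put $L=\mathbb E_\xi[\mathbf 1_E\,dP_\xi/d\bar P]$. With primes denoting an independent copy, the Poisson likelihoods give
$$
\mathbb E_{\bar P}L^2=\mathbb E\big[\mathbf 1_E\mathbf 1_{E'}\exp\langle A\xi+v,\ A\xi'+v'\rangle\big].
$$
On $E\cap E'$, we have $\langle v,v'\rangle\le\sqrt\Theta$. To the other three terms we apply Hölder's inequality. On $E'$, the sub-Gaussian bound for random signs gives
$$
\mathbb E_\xi\exp(3\langle A\xi,v'\rangle)\le\exp\big(\tfrac92\|A\|_{\rm op}^2\sqrt\Theta\big)\le\exp(18\varepsilon\sqrt\Theta).
$$
The term $\langle v,A\xi'\rangle$ is symmetric. With a standard real Gaussian vector $\zeta$, the same bound gives
$$
\mathbb E\exp(3\xi^{\mathsf T}B\xi')\le\mathbb E\exp(3\zeta^{\mathsf T}B\xi')\le\mathbb E\exp\big(\tfrac92\|B\zeta\|_2^2\big)=\det(I-9B^2)^{-1/2}\le\exp(144\varepsilon^2).
$$
Therefore $\mathbb E_{\bar P}L^2\le1+C(\sqrt\Theta+\varepsilon^2)$. Since $\mathbb E_{\bar P}L\ge1-2\sqrt\Theta$, we get $\mathbb E_{\bar P}(L-1)^2\le C(\sqrt\Theta+\varepsilon^2)$. Adding the mass outside $E$, the mixture is within $C(\Theta^{1/4}+\varepsilon)$ of $\bar P$.

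For each $i$, the two hypotheses are thus within total variation distance $C(\Theta^{1/4}+\varepsilon)$, a bound that is trivial when $\Theta>1$. Averaging over $i$ and over the randomness of the scheme gives $C\varepsilon^{1/4}$. Detection therefore requires $\varepsilon\ge c$, that is, $N\ge cN_*$. This completes the proof of Theorem 1. ∎

## IV. Conclusion and discussion

We determined the worst-case dose needed to detect the bias of a generative model in phase retrieval. With one round of feedback, checking a reconstruction costs $O(\delta^{-2})$ photons and a bounded number of masks, whatever the size of the image. Without feedback, high accuracy can require a dose of order $\sqrt n/\delta^2$, even for a model with $\beta$ arbitrarily close to one and even with holographic measurements.

The results concern ideal photon counting with calibrated full-field probes. Stray light and read-out noise would fill the dark pixels and reduce the gain. The lower bound without feedback uses the pixelwise limit (2), and does not cover schemes that concentrate the light on a few pixels. The search in Lemma 1 is not efficient, Lemma 3 uses a non-explicit minimax step, and the constants have not been optimized. Natural next questions are the optimal dose in the presence of background light, and the construction of dark-field masks from shifts of one localized probe.
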